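\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\operatorname{Box}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}
\newcommand{\coNP}{\mathsf{coNP}}

\begin{document}

\title{Sound vs Statistical Abstraction and Refinement of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Abstractions of neural networks that are computed from sampled inputs are small, but carry no proof. Those that carry a proof tend to stay large. We show that this trade-off is inherent. Consider networks built from many copies of a small ReLU module, such as convolutional networks. Unless $\coNP\subseteq\NPpoly$, a sound polynomial-time abstraction-refinement procedure that passes $c$ bits to a verifier proves, in the worst case, nothing beyond what follows from keeping $c$ modules and replacing the others by intervals. This holds for every form of abstraction, even where a constant number of sampled modules gives the right answer with high probability. A related construction separates randomized from deterministic polynomial kernelization, with no complexity assumption. On the positive side, we show that many small abstractions can do what a single one cannot. We refine a semantic linear abstraction into one with a certified error on a whole input region, using only verifier calls on narrow networks.
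\end{abstract}

\section{Introduction}

\subsubsection{Abstractions and Their Guarantees}
An abstraction differs from a merely compressed network in that conclusions about it carry over to the original. Chau, K\v{r}et\'insk\'y and Mohr~\cite{linna} compare two ways of obtaining one. \emph{Syntactic} methods inspect the weights. Their guarantees cover all inputs, but they remove few neurons. \emph{Semantic} methods inspect the activations on a sample of inputs, the \emph{I/O set}. They remove many more neurons, in particular when a neuron may be replaced by a linear combination of others, but their error bound is established only on the sample. The experiments in~\cite{linna} show small errors on unseen inputs too, and the authors ask how this can be used to transfer reasoning back to the original network.

The natural hope is that a better construction, a better error analysis or a better refinement loop will eventually give abstractions that are as small as the sampled ones and as trustworthy as the syntactic ones. The hardness of verification does not exclude this, since the hard work is left to the verifier that receives the abstraction. General experience with derandomization even speaks in favor of it.

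\subsubsection{Our Contribution}
We show that the hope fails under a standard worst-case assumption. We allow any polynomial-time procedure that talks to an arbitrarily powerful verifier, over any number of refinement rounds, and we count only the bits that it sends. If the procedure never accepts a false claim, then on modular networks it is essentially no stronger than the oldest abstraction technique, \emph{localization}: keep some modules and assume the worst about the rest. For a network that averages $t$ modules with outputs in $[0,1]$, proving even the bound $0.99$ costs $\Omega(t)$ bits on instances whose output is identically zero. Sampling $O(1/\varepsilon^2)$ modules estimates the worst-case output up to $\varepsilon$ on every instance. The same separation holds for the robust risk of a wide fully connected network, where the sampled abstraction is exactly the one of~\cite{linna}.

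The lower bound concerns the total size of all abstractions. The running time of a verifier, however, depends mainly on the size of each single one. We exploit this by restoring different groups of neurons in turn, with amplified weights, so that each original layer is the exact average of its refinements. Soundness then rests on a linear identity, and the semantic error affects only how large the groups must be.

\subsubsection{Summary}
We prove the following.
\begin{itemize}
\item A sound procedure that sends $c$ bits cannot certify more than $c$ out of polynomially many hard claims (Thm.~\ref{th:bits}). Hence localization is optimal among sound abstractions of modular networks (Thm.~\ref{th:local}), and sampled abstractions have no sound counterpart of comparable size (Cor.~\ref{cor:sep}).
\item Unconditionally, some fixed-parameter tractable language has a randomized polynomial kernel but no deterministic one (Thm.~\ref{th:kernel}). The kernel uses an I/O set of one point.
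\item A linear abstraction can be refined to any certified precision on a box of inputs. The width of the queries is governed by its true error, which need not be known (Thm.~\ref{th:refine}).
\end{itemize}

\subsubsection{Related Work}
Sound abstractions have been built by merging neurons with counterexample-guided refinement~\cite{elboher}, by interval weights~\cite{inn}, by bisimulation~\cite{bisim} and by reachability analysis~\cite{ladner}. All of them fit our model. Semantic abstraction was introduced in~\cite{deepabstract} and made linear in~\cite{linna}. Localization goes back to Kurshan~\cite{kurshan}. Recent deterministic compression theorems give uniform error at a width independent of the original one, through a regularity lemma~\cite{dense} or, for analytic activations, through derivative matching at width $O(\log^d(1/\varepsilon))$ in input dimension $d$~\cite{wang}.

Our model is the oracle communication model of Dell and van Melkebeek~\cite{dvm}. They, and before them Fortnow and Santhanam~\cite{fs}, rule out the compression of an OR of many hard instances. Drucker~\cite{drucker} treats AND as well as bounded-error randomized compression. For exact deterministic OR and AND, the assumption was recently weakened to $\mathsf{NP}\neq\coNP$~\cite{npconp}. These results concern problems in which one instance can change the answer, so that sampling fails too. Harnik and Naor~\cite{hn} observed that gap problems can be compressed by sampling, and derandomizing particular kernels has been posed as an open problem~\cite{kw,jrw}. We are not aware of an earlier proof that randomized kernels can be stronger than deterministic ones.

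Our lower bound combines the covering argument of~\cite{fs} with approximate counting~\cite{gs}. Its stagewise conditioning is similar in spirit to Drucker's direct product reductions~\cite{druckerdp}. Thm.~\ref{th:kernel} batches claims along a curve as in~\cite{lfkn}. The estimate behind Thm.~\ref{th:refine} is the sampling argument of Maurey and Barron~\cite{barron}, applied to residuals. Bounding an optimum by averaging the optima of subsamples is familiar from stochastic programming~\cite{mmw}.

\section{Preliminaries}\label{sec:prelims}

A network $N$ has $d$ inputs, hidden layers $1,\dots,L$ and an output layer $L+1$. Layer $\ell$ has $n_\ell$ neurons, and all parameters are rational. With $\phi(h)=\max(h,0)$ applied coordinatewise,
\[
\vz^{(0)}=\vx,\qquad
\vz^{(\ell)}=\phi\big(W^{(\ell-1)}\vz^{(\ell-1)}+\vb^{(\ell)}\big),\qquad
N(\vx)=W^{(L)}\vz^{(L)}+\vb^{(L+1)}.
\]
We write $\|\cdot\|$ for the maximum norm of a vector and for the largest absolute row sum of a matrix. Input regions are boxes $\bx(\va)=\{\vx:\|\vx-\va\|\le1/2\}$.

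A language is in $\NPpoly$ if it is recognized by nondeterministic circuits of polynomial size. The inclusion $\coNP\subseteq\NPpoly$ would collapse the polynomial hierarchy.

\subsection{Sound and Statistical Abstractions}

\paragraph{Linear Abstraction.}
Following~\cite{linna}, a linear abstraction keeps a \emph{basis} $B^{(\ell)}$ of neurons in each hidden layer. It passes $P^{(\ell)}\vz+\beta^{(\ell)}$ to the next layer in place of the activations $\vz$, where the columns of $P^{(\ell)}$ outside the basis are zero. Only the basis neurons then have to be computed. The offset $\beta^{(\ell)}$ is zero in~\cite{linna}.

\paragraph{Procedures.}
For lower bounds we need a notion that covers all abstractions. A \emph{procedure} has two parts.
\begin{itemize}
\item The \emph{front end} reads the input. It is a nondeterministic polynomial-time machine and may use polynomial advice. It may send nonempty bit strings, called \emph{queries}, to the back end.
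\item The \emph{back end} does not see the input. Its answer is an arbitrary function of the queries sent so far and of the size parameters of the problem.
\end{itemize}
The \emph{cost} of a run is the total length of its queries. Answers are free. Typically, a query is an abstract network with a property, and the answer is a confirmation or a counterexample that triggers a refinement.

When the input is a claim about a network, the procedure is \emph{sound} if no run accepts a false claim. It \emph{proves} a claim at cost $c$ if some run of cost at most $c$ accepts it. Deterministic and zero-error randomized methods are special cases. A sound procedure may thus use any I/O set and any heuristic, provided that its conclusions are always correct. A \emph{statistical} procedure is randomized and may err with small probability.

\section{Limits of Sound Abstraction}\label{sec:limits}

A \emph{module} is a network $H:\R^d\to[0,1]$. A \emph{modular network} applies it to $t$ disjoint patches of an image and combines the results by another network $\Phi$:
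\[
N(\vx_1,\dots,\vx_t)=\Phi\big(H(\vx_1),\dots,H(\vx_t)\big).
\]
Given an image $\va=(\va_1,\dots,\va_t)$, local robustness is a claim of the form ``$N<\theta$ on $\bx(\va)$''. Equivalently, one may fix the box and absorb the image into the biases. A patch $\va_i$ is \emph{silent} if $H$ vanishes on $\bx(\va_i)$.

We first record what sampling achieves (Sect.~\ref{sec:sampling}). We then bound what a sound procedure can learn from $c$ bits (Sect.~\ref{sec:bits}), apply this to networks (Sect.~\ref{sec:local}), and turn to exact equivalence (Sect.~\ref{sec:exact}).

\subsection{Sampling}\label{sec:sampling}

The quantity
\begin{equation}\label{eq:val}
V=\frac1t\sum_{i=1}^t\ \max_{\vx\in\bx(\va_i)}H(\vx)
\end{equation}
arises in two ways.
\begin{itemize}
\item \emph{Pooling.} If $\Phi$ is the average, then $N$ is a convolutional network with global average pooling, and $V$ is its largest output on $\bx(\va)$.
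\item \emph{Robust risk.} Let $F$ be a network of any width, let the data be uniform on points $\xi_1,\dots,\xi_t$, and put $\va_i=F(\xi_i)$. Then $V$ is the expected loss of $H\circ F$ when an adversary perturbs the features.
\end{itemize}

\begin{proposition}[Statistical Abstraction]\label{prop:sample}
Let $M=\lceil\ln(2/\delta)/(2\varepsilon^2)\rceil$. With probability at least $1-\delta$, each of the following is within $\varepsilon$ of $V$:
\begin{enumerate}
\item the largest output of the network that averages only $M$ random modules;
\item the robust risk of $H\circ\tilde F$ on a random I/O set $X$ of $M$ points, where $\tilde F$ is a linear abstraction of $F$, computed from $X$, with at most $M$ neurons per hidden layer.
\end{enumerate}
\end{proposition}

The short proof is in Appendix~\ref{app:sample}. In both cases the number of neurons is independent of $t$ and of the width of $F$.

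\subsection{Counting the Certified Claims}\label{sec:bits}

Suppose that we hold $t$ true claims, each of them hard to prove. We do not ask a procedure to certify all of them, nor to say which ones it certifies. We only ask it to establish that more than $c$ are true.

\begin{theorem}[One Bit per Claim]\label{th:bits}
Let $\cL\subseteq\{0,1\}^*$ be any language, and let $t=t(s)\ge1$ and $c=c(s)\ge0$ be polynomially bounded integers. Suppose that for all large $s$, a procedure behaves as follows on inputs $(u_1,\dots,u_t)\in(\{0,1\}^s)^t$:
\begin{enumerate}
\item[(i)] if all $u_i$ belong to $\cL$, then some run of cost at most $c$ accepts;
\item[(ii)] if $u_i\in\cL$ for at most $c$ indices $i$, then no run accepts.
\end{enumerate}
Then $\cL\in\NPpoly$.
\end{theorem}

The proof is in Appendix~\ref{app:bits}. Its idea is that some sequence of queries leads to acceptance for a $4^{-c}$ fraction of the true tuples. We fix the entries one at a time and track this fraction. If a false claim nearly preserves it, we insert that claim. If a true claim quadruples it, we insert that one, which can happen only $c$ times. By (ii), the process must get stuck. At that point the fraction itself distinguishes many true claims from all false ones, and a nondeterministic circuit can verify that it is large.

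\paragraph{Comparison to OR-Compression.}
The bounds of~\cite{fs,dvm} require rejection as soon as \emph{one} claim is false. Thm.~\ref{th:bits} requires it only when \emph{all but $c$} are false. For $c\le t/2$, checking a single random claim meets this weaker requirement with probability $1/2$. No argument that also applies to bounded-error procedures can therefore prove the theorem.

\subsection{Localization}\label{sec:local}

We use one fixed family of modules. The module $H_q$ has two hidden layers and $q^2+1$ inputs, named $y_u$, $e_{uv}$ and $w$ for distinct $u,v\in\{1,\dots,q\}$:
\begin{equation}\label{eq:module}
H_q=\phi(S)-\phi(S-1),\qquad S=\sum_{u\ne v}\phi(y_u-y_v+e_{uv})-\phi(w).
\end{equation}
It suffices to consider images whose pixels are half-integers of magnitude $O(q^2)$.

The \emph{localization} to a set $J\subseteq\{1,\dots,t\}$ keeps the modules in $J$ and replaces each other module by the interval $[0,1]$. On an image with silent patches, it proves $N<\theta$ exactly if
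\begin{equation}\label{eq:loc}
\Phi(\vy)<\theta\quad\text{for all }\vy\in[0,1]^t\text{ that vanish on }J.
\end{equation}

\begin{theorem}[Optimality of Localization]\label{th:local}
Assume $\coNP\not\subseteq\NPpoly$. For each $q$, let $N_q$ be the modular network with module $H_q$ and an arbitrary network $\Phi_q$ on top, and let $\theta_q$ be a threshold. Let their descriptions and the integer $c(q)$ be polynomially bounded in $q$.

Suppose that a sound procedure proves ``$N_q<\theta_q$ on $\bx(\va)$'' at cost $c(q)$ for every image $\va$ whose patches are all silent. Then, for infinitely many $q$, some set $J$ with $|J|\le c(q)$ satisfies~\eqref{eq:loc}.
\end{theorem}

Conversely, a set $J$ as in~\eqref{eq:loc} does not depend on the image, and checking its patches costs $|J|\poly(q)$ bits. Up to the size of one module, localization is thus an optimal sound abstraction, whatever the network $\Phi_q$ is. Merging, linear combinations and refinement add nothing in the worst case.

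\begin{corollary}[Sound vs Statistical]\label{cor:sep}
Assume $\coNP\not\subseteq\NPpoly$, and let $c(q)<t(q)$ be polynomially bounded integers. For every sound procedure and infinitely many $q$, there is an instance with module $H_q$ and $V=0$ on which the procedure cannot prove
\[
V<1-c/t
\]
at cost $c$. This holds for pooling, and also for the robust risk with a network $F$ that has one input and one hidden layer of $t$ neurons.
\end{corollary}

Both proofs are in Appendix~\ref{app:local}. Since $t$ may be any polynomial in $q$, no sound procedure of cost $\poly(q)\,t^{1-\Omega(1)}$ always improves on the trivial bound $V\le1$ by a constant. The abstractions of Prop.~\ref{prop:sample} have $O(q^2)$ neurons for constant $\varepsilon$ and $\delta$.

\subsection{Exact Equivalence}\label{sec:exact}

The separation above involves a tolerance $\varepsilon$ and a complexity assumption. Both can be removed for an algebraic analogue of the question whether two neurons have the same semantics.

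Recall that a \emph{polynomial compression} of a parameterized language is a polynomial-time reduction to some fixed language whose output length is polynomial in the parameter. It is a \emph{kernel} if the target is the language itself.

\begin{theorem}[Kernels Cannot Be Derandomized]\label{th:kernel}
There is a fixed-parameter tractable language with parameter $s$ that has a randomized kernel of size $O(s^2)$, but no deterministic polynomial compression. The kernel has no false negatives, and false positives have probability at most $2^{-s/2}$.
\end{theorem}

An instance asks whether $E(f_1(x),\dots,f_s(x))=g(x)$ holds identically. Here the ``features'' $f_i$ and the function $g$ are long polynomials, and $E$ is a fixed multilinear polynomial that is hard to evaluate. The kernel keeps only the values of the $f_i$ and $g$ at one random point. Details are in Appendix~\ref{app:kernel}. The theorem excludes a general derandomization of kernels, even if $\mathsf{P}=\mathsf{BPP}$. It says nothing about the particular kernels of~\cite{kw,jrw}.

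\section{Refinement}\label{sec:refinement}

For a pooled network, the unavoidable cost can be paid in small portions by verifying the patches one by one. A wide fully connected network has no such parts. We now show how to create them from a linear abstraction.

\paragraph{Example.}
Let $N$ have one hidden layer, and let its abstraction $\tilde N$ replace two neurons with outgoing weights $w_1,w_2$. If $r_i$ is the difference between neuron $i$ and its replacement, then $N=\tilde N+w_1r_1+w_2r_2$. Hence $N$ is the average of $\tilde N+2w_1r_1$ and $\tilde N+2w_2r_2$. Each of these networks restores only one neuron. If both stay below a threshold, so does $N$, and we never needed a bound on $r_1$ or $r_2$.

\subsubsection{Amplified Restoration}
In layer $\ell$, define the \emph{residual} $r(\vz)=\vz-P^{(\ell)}\vz-\beta^{(\ell)}$. For $\lambda\in\R^{n_\ell}$, let
\[
Q_\lambda(\vz)=P^{(\ell)}\vz+\beta^{(\ell)}+\lambda\odot r(\vz),
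\]
where $\odot$ is the coordinatewise product. This map reads only the basis and the support of $\lambda$. The value $\lambda_i=0$ leaves neuron $i$ replaced, and $\lambda_i=1$ restores it as in~\cite{linna}. We allow larger values.

An \emph{$m$-cover} is a list $\lambda^1,\dots,\lambda^R$ of vectors with at most $m$ nonzero entries each, whose average is the all-ones vector $\one$. For every cover and every $\vz$,
\begin{equation}\label{eq:cover}
\frac1R\sum_{\rho=1}^RQ_{\lambda^\rho}(\vz)=\vz.
\end{equation}
Averaging does not commute with the activation function. In a deep network we therefore ask the back end whether the refinements of a layer are close \emph{to each other}. If they are, then by~\eqref{eq:cover} each is close to the full layer, which the back end never sees. This gives Alg.~\ref{alg:refine}.

\begin{algorithm}[t]
\caption{Certified refinement}\label{alg:refine}
\begin{algorithmic}[1]
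\State Given: a network $N$, a linear abstraction, a box $\cX$, a precision $\eta$
\State $\vg^{(1)}\gets\vz^{(1)}$
\For{$\ell=1,\dots,L$}
  \For{$m=1,2,4,\dots$}
    \If{$m\ge n_\ell$} set $T^1\gets W^{(\ell)}\vg^{(\ell)}+\vb^{(\ell+1)}$ and \textbf{break}\EndIf
    \State Draw an $m$-cover $\lambda^1,\dots,\lambda^R$ as in Lemma~\ref{lem:cover}
    \State $T^\rho\gets W^{(\ell)}Q_{\lambda^\rho}(\vg^{(\ell)})+\vb^{(\ell+1)}$ for all $\rho\le R$
    \State For all $\rho\le R$ and $j\le n_{\ell+1}$, query whether $|T^\rho_j-T^1_j|\le\eta/L$ on $\cX$
    \If{all answers are positive} \textbf{break}\EndIf
  \EndFor
  \State $\vg^{(\ell+1)}\gets\phi(T^1)$
\EndFor
\State \Return $G=T^1$
\end{algorithmic}
\end{algorithm}

\subsubsection{Size of the Queries}
By positive homogeneity, we rescale $N$ so that $\|W^{(\ell)}\|\le1$ for all $\ell$. Let $N$ have $n$ neurons in total, and let all bases have size at most $k$. Choose $A,\kappa\ge1$ such that, for all hidden layers $\ell$,
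\[
\|I-P^{(\ell)}\|\le A,\qquad\sum_i\max_j|W^{(\ell)}_{ji}|\le\kappa.
\]
For instance, $\kappa$ is a constant if all weights leaving layer $\ell$ are $O(1/n_\ell)$. With one hidden layer and one output, $\kappa=1$ always works. Finally, let
\[
\sigma=\max_\ell\ \max_{\vx\in\cX}\|r(\vz^{(\ell)}(\vx))\|
\]
be the \emph{true} error of the replaced neurons on the box $\cX$. The algorithm does not know $\sigma$.

\begin{theorem}[Certified Refinement]\label{th:refine}
Let $0<\eta\le1$, and let the back end be an exact verifier. Alg.~\ref{alg:refine} runs in polynomial time, makes at most $6\sum_{\ell=1}^L n_\ell n_{\ell+1}$ queries, and \emph{always} returns a network $G$ with
\[
\|G(\vx)-N(\vx)\|\le\eta\quad\text{for all }\vx\in\cX.
\]
With probability at least $1-1/n$, the network $G$ and all queried networks have at most $k+4m^*$ neurons per hidden layer, where
\[
m^*=288\,L^2\kappa^2\Big(A+\frac\sigma\eta\Big)^2\Big(d\ln\frac{3L(5\kappa A)^L}{\eta}+\ln(4n^4)\Big).
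\]
\end{theorem}

The proof is in Appendix~\ref{app:refine}. Up to logarithms, the additional width is $dL^3\kappa^2(A+\sigma/\eta)^2$. Every output bound that $N$ satisfies with margin $2\eta$ can then be proved soundly by one more query on $G$. The theorem also applies without any semantic information: empty bases, with offsets equal to the activations at the center of the box, give $A=1$ and $\sigma\le1/2$.

\paragraph{Comparison to the Bound of Chau et al.}
Theorem~1 of~\cite{linna} takes a bound on the residuals as a hypothesis, which is available on the I/O set, and adds up their effects in the worst case. Thm.~\ref{th:refine} needs no such hypothesis and holds on the whole box. Moreover, comparing $G$ with the unrefined abstraction $\tilde N$ determines the actual worst-case error of $\tilde N$ up to $\eta$, with all cancellations taken into account. The product of the layer norms is still present, since $\sigma$ and $\eta$ refer to the rescaled network. It now affects the size of the queries instead of the precision of the result.

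\section{Conclusions}

We asked whether sampled abstractions can be made sound without losing their size. In the worst case they cannot, unless the polynomial hierarchy collapses: on modular networks, every sound procedure is essentially matched by localization. What remains possible is to distribute the proof over many narrow networks. Amplified restoration does this for linear abstractions, and turns a small semantic error into small sound queries.

Our lower bounds are worst-case statements and do not describe trained networks. They concern the bounds that an abstraction can prove, and leave open whether $\coNP\not\subseteq\NPpoly$ also separates sound from statistical \emph{pointwise} approximation of fully connected networks with few inputs. We have not optimized the constants of Thm.~\ref{th:refine} or evaluated the algorithm experimentally.

\begin{thebibliography}{99}
\bibitem{deepabstract} P.~Ashok, V.~Hashemi, J.~K\v{r}et\'insk\'y, S.~Mohr. DeepAbstract: Neural network abstraction for accelerating verification. ATVA 2020.
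\bibitem{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans.\ Inf.\ Theory 39(3), 1993.
\bibitem{linna} C.~Chau, J.~K\v{r}et\'insk\'y, S.~Mohr. Syntactic vs semantic linear abstraction and refinement of neural networks. ATVA 2023. arXiv:2307.10891.
\bibitem{dvm} H.~Dell, D.~van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. J.~ACM 61(4), 2014.
\bibitem{druckerdp} A.~Drucker. Nondeterministic direct product reductions and the success probability of SAT solvers. FOCS 2013.
\bibitem{drucker} A.~Drucker. New limits to classical and quantum instance compression. SIAM J.\ Comput.\ 44(5), 2015.
\bibitem{elboher} Y.~Y.~Elboher, J.~Gottschlich, G.~Katz. An abstraction-based framework for neural network verification. CAV 2020.
\bibitem{fs} L.~Fortnow, R.~Santhanam. Infeasibility of instance compression and succinct PCPs for NP. J.\ Comput.\ Syst.\ Sci.\ 77(1), 2011.
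\bibitem{gjs} M.~R.~Garey, D.~S.~Johnson, L.~Stockmeyer. Some simplified NP-complete graph problems. Theor.\ Comput.\ Sci.\ 1(3), 1976.
\bibitem{gs} S.~Goldwasser, M.~Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.
\bibitem{hn} D.~Harnik, M.~Naor. On the compressibility of NP instances and cryptographic applications. SIAM J.\ Comput.\ 39(5), 2010.
\bibitem{jrw} B.~M.~P.~Jansen, S.~K.~Roy, M.~W{\l}odarczyk. On the hardness of compressing weights. arXiv:2107.02554, 2021.
\bibitem{npconp} Kernelization lower bounds under $\mathrm{NP}\ne\mathrm{coNP}$. arXiv:2612.25558, 2026.
\bibitem{kw} S.~Kratsch, M.~Wahlstr\"om. Compression via matroids: A randomized polynomial kernel for odd cycle transversal. SODA 2012.
\bibitem{kurshan} R.~P.~Kurshan. Computer-Aided Verification of Coordinating Processes. Princeton University Press, 1994.
\bibitem{ladner} T.~Ladner, M.~Althoff. Fully automatic neural network reduction for formal verification. arXiv:2305.01932, 2023.
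\bibitem{lfkn} C.~Lund, L.~Fortnow, H.~Karloff, N.~Nisan. Algebraic methods for interactive proof systems. J.~ACM 39(4), 1992.
\bibitem{mmw} W.-K.~Mak, D.~P.~Morton, R.~K.~Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper.\ Res.\ Lett.\ 24, 1999.
\bibitem{bisim} P.~Prabhakar. Bisimulations for neural network reduction. VMCAI 2022.
\bibitem{inn} P.~Prabhakar, Z.~R.~Afzal. Abstraction based output range analysis for neural networks. NeurIPS 2019.
\bibitem{dense} L.~Rauchwerger, S.~Jegelka, R.~Levie. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618, 2026.
\bibitem{wang} H.-Y.~Wang, M.~Wang, L.~Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:sample}}\label{app:sample}

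\begin{proof}
Let $v_i\in[0,1]$ be the $i$-th maximum in~\eqref{eq:val}, and draw $i_1,\dots,i_M$ independently and uniformly. By Hoeffding's inequality, $\hat V=\frac1M\sum_jv_{i_j}$ is within $\varepsilon$ of $V$ with probability at least $1-\delta$. We show that both quantities equal $\hat V$.

For the first, distinct patches have disjoint inputs, so the maximum of $\frac1M\sum_jH(\vx_{i_j})$ is $\hat V$.

For the second, let $X$ consist of $\xi_{i_1},\dots,\xi_{i_M}$. The activations of a layer on $X$ form a matrix with $M$ columns, so at most $M$ of its rows span all rows. Take these neurons as the basis and use the exact coefficients. By induction over the layers, $\tilde F=F$ on $X$ (this is Proposition~1 of~\cite{linna}). The robust risk of $H\circ\tilde F$ on $X$ is therefore $\hat V$. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:bits}}\label{app:bits}

We use the set lower bound protocol of Goldwasser and Sipser in its standard nonuniform form. It is obtained by reducing the error below $2^{-s}$ and fixing the public coins.

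\begin{lemma}[Approximate Counting~\cite{gs}]\label{lem:gs}
Let $C(u,w)$ be a nondeterministic circuit with $u\in\{0,1\}^s$, and let $\#(u)$ be the number of $w$ such that $C$ accepts $(u,w)$. For all $\theta>0$ and $0<\delta<1$, there is a nondeterministic circuit of size $\poly(s,|C|,1/\delta)$ that accepts every $u$ with $\#(u)\ge\theta$ and no $u$ with $\#(u)\le(1-\delta)\theta$.
\end{lemma}

We first show how to certify a noticeable part of any set of true claims. The theorem then follows by covering.

\begin{lemma}[One Covering Step]\label{lem:step}
Under the hypotheses of Thm.~\ref{th:bits}, let $s$ be large and let $U\subseteq\cL\cap\{0,1\}^s$ be nonempty. There is a nondeterministic circuit that accepts at least $|U|/(32t)$ elements of $U$ and no element of $\{0,1\}^s\setminus\cL$. Its size is bounded by a polynomial in $s$ that does not depend on $U$.
\end{lemma}

\begin{proof}
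\emph{Transcripts.} A \emph{transcript} is a sequence of nonempty bit strings of total length at most $c$. Their number is $1+\sum_{j=1}^c2^{2j-1}\le4^c$. For a transcript $\tau$, let $\cA_\tau\subseteq(\{0,1\}^s)^t$ be the set of all inputs that have an accepting run with query sequence $\tau$.

The answers of the back end are determined by $\tau$, and the front end reads only polynomially many of their bits. Hardwiring $\tau$ and these bits gives a nondeterministic circuit of size $\poly(s)$ that recognizes $\cA_\tau$. By (ii), every tuple in $\cA_\tau$ has more than $c$ entries in $\cL$.

\smallskip
\emph{Replacing $U$ by short lists.} Let $S_1,\dots,S_t$ be independent lists, each of $K$ independent uniform samples from $U$. Fractions of lists are counted with multiplicity. For $0\le j\le t$ and an arbitrary prefix $v\in(\{0,1\}^s)^j$, define
\[
p_\tau(v)=\Pr_{w\in S_{j+1}\times\dots\times S_t}\big[(v,w)\in\cA_\tau\big].
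\]
For a prefix $v$ of length $j-1$ and $\theta\in[0,1]$, let
\[
Y(\tau,v,\theta)=\{u\in\{0,1\}^s:p_\tau(v,u)\ge\theta\}.
\]
For fixed $\tau,v,\theta$, this set depends only on $S_{j+1},\dots,S_t$, so it is independent of $S_j$. By Hoeffding's inequality,
\begin{equation}\label{eq:repr}
\Pr_{u\in U}[u\in Y(\tau,v,\theta)]\ \ge\ \Pr_{u\in S_j}[u\in Y(\tau,v,\theta)]-\frac1{32t}
\end{equation}
fails with probability at most $\exp(-K/(512t^2))$.

All values of $p_\tau$ are multiples of $K^{-t}$, so it suffices to consider $K^t+1$ thresholds. The number of relevant triples $(\tau,v,\theta)$ is thus at most $4^c\,t\,2^{st}(K^t+1)$, whose logarithm is $O(c+st+t\log K)$. If $K$ is a large enough polynomial in $s$, the union bound yields lists for which~\eqref{eq:repr} holds for all triples. We fix such lists.

By (i), every tuple in $S_1\times\dots\times S_t$ lies in some $\cA_\tau$. Hence we can fix $\tau$ such that the empty prefix has value at least $4^{-c}$. Write $p=p_\tau$.

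\smallskip
\emph{Growing a prefix.} Start with the empty prefix. Given $v$ of length $j-1<t$, extend it by the first rule that applies.
\begin{enumerate}
\item[(a)] If some $u\in\{0,1\}^s\setminus\cL$ has $p(v,u)\ge(1-\frac1{2t})\,p(v)$, append it.
\item[(b)] If some $u\in S_j$ has $p(v,u)\ge4\,p(v)$, append it.
\end{enumerate}
Both rules keep the value positive. Suppose that we reach a prefix $v$ of length $t$, having used rule~(b) exactly $D$ times. Then $p(v)=1$, that is, $v\in\cA_\tau$, and
\[
1=p(v)\ \ge\ 4^{-c}\,4^D\Big(1-\frac1{2t}\Big)^t\ \ge\ \frac{4^{D-c}}2 .
\]
Since $D$ and $c$ are integers, $D\le c$. But $v$ has exactly $D$ entries in $\cL$, contradicting (ii). The process therefore stops at some prefix $v$ of length $j-1<t$ to which neither rule applies.

\smallskip
\emph{The circuit.} Put $\theta=(1-\frac1{4t})\,p(v)>0$, and let $f$ be the fraction of $S_j$ that lies in $Y=Y(\tau,v,\theta)$. The average of $p(v,u)$ over $u\in S_j$ equals $p(v)$. As rule~(b) does not apply,
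\[
p(v)\ \le\ 4\,p(v)\,f+\Big(1-\frac1{4t}\Big)p(v).
\]
Thus $f\ge1/(16t)$, and by~\eqref{eq:repr} the set $Y$ contains at least a $1/(32t)$ fraction of $U$. As rule~(a) does not apply, every $u\notin\cL$ satisfies
\[
p(v,u)\ <\ \Big(1-\frac1{2t}\Big)p(v)\ \le\ \Big(1-\frac1{4t}\Big)\theta .
\]
Let $C(u,w)$ be the circuit that reads a tuple $w$ of indices into the hardwired lists $S_{j+1},\dots,S_t$ and tests whether $v$, $u$ and the selected entries form a tuple in $\cA_\tau$. It is nondeterministic, has polynomial size, and satisfies $\#(u)=K^{t-j}p(v,u)$. Lemma~\ref{lem:gs}, with threshold $K^{t-j}\theta$ and $\delta=1/(4t)$, gives a circuit that accepts all of $Y$ and nothing outside $\cL$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:bits}]
Fix a large $s$. Apply Lemma~\ref{lem:step} repeatedly, each time to the set of strings in $\cL\cap\{0,1\}^s$ that no earlier circuit accepts. After $32t(s+1)$ rounds, at most $2^se^{-(s+1)}<1$ strings remain. The disjunction of these circuits is a nondeterministic circuit of polynomial size that recognizes $\cL\cap\{0,1\}^s$. \qed
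\end{proof}

\section{Proof of Theorem~\ref{th:local} and Corollary~\ref{cor:sep}}\label{app:local}

For $q\ge2$, let $s(q)=\binom q2+\lceil2\log_2q\rceil$. We read each string of length $s(q)$ as a graph on $q$ vertices followed by the binary expansion of $\gamma-1$, for an integer $\gamma\ge1$. Let $\cL$ be the set of such strings for which the maximum cut of the graph has fewer than $\gamma$ edges. This language is $\coNP$-complete~\cite{gjs}.

The \emph{patch of a string} is the center of the box given by
\[
y_u\in[0,1],\qquad w\in[\gamma-1,\gamma],\qquad
e_{uv}\in\begin{cases}[-1,0]&\text{if }\{u,v\}\text{ is an edge},\\ [-2,-1]&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Range of a Module]\label{lem:range}
On this box, the range of $H_q$ is $\{0\}$ if the string is in $\cL$, and $[0,1]$ otherwise.
\end{lemma}

\begin{proof}
The function $S$ in~\eqref{eq:module} is largest when each $e_{uv}$ is at its upper end and $w=\gamma-1$. The terms of non-edges then vanish, and
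\[
S=\sum_{\text{edges }\{u,v\}}|y_u-y_v|-\gamma+1 .
\]
This is convex in $y$, so its maximum is attained on $\{0,1\}^q$ and equals the size of the maximum cut minus $\gamma-1$. The maximum is at most $0$ for strings in $\cL$ and at least $1$ for the others. At $y=0$ we always have $S\le0$. Since $H_q$ is $S$ clipped to $[0,1]$, the claim follows by continuity. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:local}]
Suppose that for all large $q$, no set of size at most $c(q)$ satisfies~\eqref{eq:loc}. Let $t$ be the number of modules of $N_q$. Given $t$ strings of length $s(q)$, form the image $\va$ from their patches and run the sound procedure on the claim ``$N_q<\theta_q$ on $\bx(\va)$''. The network and the threshold are supplied as advice. At lengths not of the form $s(q)$, where $\cL$ is empty, we reject.

If all strings are in $\cL$, then all patches are silent, so condition (i) of Thm.~\ref{th:bits} holds. Now suppose that the set $J$ of positions with strings in $\cL$ has size at most $c(q)$. Then some $\vy\in[0,1]^t$ vanishes on $J$ and has $\Phi_q(\vy)\ge\theta_q$. The patches are disjoint, so by Lemma~\ref{lem:range} some input in $\bx(\va)$ makes the modules output exactly $\vy$. The claim is false, and by soundness no run accepts. This is condition (ii).

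Thm.~\ref{th:bits} gives $\cL\in\NPpoly$, and hence $\coNP\subseteq\NPpoly$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:sep}]
For the patches $\va_1,\dots,\va_t$ of $t$ strings, Lemma~\ref{lem:range} shows that $V$ is the fraction of strings outside $\cL$. So $V=0$ if all strings are in $\cL$, and the claim $V<1-c/t$ is false if at most $c$ of them are. A sound procedure that proves this claim at cost $c$ on all such instances with $V=0$, for all large $q$, satisfies (i) and (ii). This implies $\coNP\subseteq\NPpoly$ and settles the case of pooling.

For the robust risk, take $\xi_i=i$ and
\[
F(\xi)=\va_1+\sum_{j=1}^{t-1}(\va_{j+1}-\va_j)\big(\phi(\xi-j)-\phi(\xi-j-1)\big).
\]
This network has $t$ hidden neurons and satisfies $F(i)=\va_i$, so the same argument applies. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:kernel}}\label{app:kernel}

\begin{proof}
Fix a decidable language $\cL\notin\NPpoly$. For example, at each large length $s$ take the lexicographically first subset of $\{0,1\}^s$ with no nondeterministic circuit of size $2^{s/4}$, which exists by counting. For a prime $p$, let $E_{s,p}$ be the multilinear polynomial over $\F_p$ that agrees with the indicator of $\cL$ on $\{0,1\}^s$.

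An instance $(1^s,p,f_1,\dots,f_s,g)$ is \emph{well formed} if $p$ is a prime in $[2^s,2^{s+1}]$ and $f_1,\dots,f_s,g\in\F_p[x]$ are given by their coefficient lists, with $s\deg f_i\le2^{s/2}$ and $\deg g\le2^{s/2}$. Our language consists of the well-formed instances that satisfy the polynomial identity
\[
E_{s,p}(f_1(x),\dots,f_s(x))=g(x).
\]
Well-formedness is decidable in polynomial time. Once it is checked, the time needed to test the identity is bounded by a computable function of $s$. The language is thus fixed-parameter tractable.

\smallskip
\emph{The kernel.} Map ill-formed inputs to a fixed no-instance. Otherwise, draw $x_0\in\{0,\dots,2^s-1\}$ uniformly and replace $f_1,\dots,f_s,g$ by the constant polynomials $f_1(x_0),\dots,f_s(x_0),g(x_0)$. The result is well formed and has $O(s^2)$ bits. A true identity stays true. For a false one, the difference of the two sides is a nonzero polynomial of degree at most $2^{s/2}$, so it vanishes at $x_0$ with probability at most $2^{-s/2}$.

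\smallskip
\emph{The lower bound.} Suppose that a deterministic compression has output length at most $c(s)$, a polynomial. We may assume that its output is nonempty. Let $t=c+1$, and let $s$ be so large that $st\le2^{s/2}$. On input $u_1,\dots,u_t\in\{0,1\}^s$, the front end does the following.
\begin{enumerate}
\item It guesses a prime $p\in[2^s,2^{s+1}]$ and interpolates $f=(f_1,\dots,f_s)$ of degree less than $t$ with $f(i)=u_i$ for $i=1,\dots,t$.
\item It guesses $g$ of degree at most $s(t-1)$ and checks that $g(1)=\dots=g(t)=1$.
\item It sends the compression of $(1^s,p,f,g)$ and accepts if the back end reports membership in the target language.
\end{enumerate}
If all $u_i$ are in $\cL$, the guess $g=E_{s,p}\circ f$ leads to acceptance at cost at most $c$. Conversely, acceptance implies $E_{s,p}(u_i)=g(i)=1$ for all $i$, so all $t>c$ strings are in $\cL$. Thm.~\ref{th:bits} gives $\cL\in\NPpoly$, a contradiction. (For this special case of Thm.~\ref{th:bits}, the argument of~\cite{fs,dvm} suffices.) \qed
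\end{proof}

\section{Proof of Theorem~\ref{th:refine}}\label{app:refine}

We first construct the covers. Fix a layer $\ell$ and let $\omega_i=\max_j|W^{(\ell)}_{ji}|$, so that $\sum_i\omega_i\le\kappa$. Let $\mathbf e_i$ be the $i$-th unit vector.

\begin{lemma}[Random Covers]\label{lem:cover}
For $1\le m\le n_\ell$, one can draw in polynomial time an $m$-cover $\lambda^1,\dots,\lambda^R$ with $R=\lceil2n_\ell/m\rceil\le3n_\ell/m$ and the following property. Each $\lambda^\rho$ has expectation $\one$ and is a sum of $m$ independent random vectors, each of the form $\mu\,\mathbf e_i$ with $\mu\ge0$ and $\mu\omega_i\le3\kappa/m$.
\end{lemma}

\begin{proof}
Give neuron $i$ a number $\nu_i=\lfloor n_\ell\omega_i/\kappa\rfloor+1$ of tokens. There are at most $2n_\ell\le mR$ tokens. Place them in distinct cells of a table with $m$ rows and $R$ columns, and shift each row cyclically by an independent uniform offset. A token of neuron $i$ in column $\rho$ contributes $(R/\nu_i)\,\mathbf e_i$ to $\lambda^\rho$. An empty cell contributes zero.

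For every outcome, $\sum_\rho\lambda^\rho=R\,\one$, and each column has at most $m$ tokens. Each token lands in a given column with probability $1/R$, so $\lambda^\rho$ has expectation $\one$. The $m$ cells of a column are independent. Finally, $(R/\nu_i)\,\omega_i\le R\kappa/n_\ell\le3\kappa/m$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:refine}]
In iteration $\ell$, write $T=W^{(\ell)}\vg^{(\ell)}+\vb^{(\ell+1)}$. All of $\vg^{(\ell)}$, $T$ and $T^\rho$ are functions of $\vx\in\cX$.

\smallskip
\emph{Soundness.} We show by induction that
\begin{equation}\label{eq:inv}
\|\vg^{(\ell)}-\vz^{(\ell)}\|\le(\ell-1)\,\eta/L\quad\text{on }\cX .
\end{equation}
This is clear for $\ell=1$. When the inner loop ends, either $T^1=T$, or every $T^\rho$ is within $\eta/L$ of $T^1$. In the second case $T$ is the average of the $T^\rho$ by~\eqref{eq:cover}. In both cases $\|T^1-T\|\le\eta/L$. Since $\|W^{(\ell)}\|\le1$,
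\[
\big\|T^1-(W^{(\ell)}\vz^{(\ell)}+\vb^{(\ell+1)})\big\|\le\ell\,\eta/L .
\]
For $\ell<L$ this yields~\eqref{eq:inv} for $\ell+1$, as $\phi$ is $1$-Lipschitz. For $\ell=L$ it is the bound $\|G-N\|\le\eta$.

\smallskip
\emph{Number and form of the queries.} The inner loop ends at the latest when $m\ge n_\ell$. It makes at most $\sum_{m=1,2,4,\dots}(3n_\ell/m)\,n_{\ell+1}\le6n_\ell n_{\ell+1}$ queries. The function $T^\rho_j-T^1_j$ reads at most $k+2m$ coordinates of $\vg^{(\ell)}$. Each earlier layer, finished with some value $m'$, contributes at most $k+m'$ neurons. All weights of these networks are computable in polynomial time. It remains to show that, with probability at least $1-1/n$, every inner loop ends with $m\le2m^*$.

\smallskip
\emph{Lipschitz constants.} Consider the deviation
\[
\Delta^\rho=T^\rho-T=W^{(\ell)}\big((\lambda^\rho-\one)\odot r(\vg^{(\ell)})\big).
\]
By Lemma~\ref{lem:cover}, $\sum_i|W^{(\ell)}_{ji}|\,|\lambda^\rho_i-1|\le3\kappa+1\le4\kappa$ for every $j$. If $\vg^{(\ell)}$ is $\Gamma_\ell$-Lipschitz, then $\Delta^\rho$ is $4\kappa A\Gamma_\ell$-Lipschitz, and $\vg^{(\ell+1)}$ is $5\kappa A\Gamma_\ell$-Lipschitz. We may take $\Gamma_1=1$. Hence all deviations in all layers are $\Gamma$-Lipschitz, where $\Gamma=(5\kappa A)^L$.

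Choose a grid in $\cX$ with $\lceil2L\Gamma/\eta\rceil^d\le(3L\Gamma/\eta)^d$ points such that every point of $\cX$ is within $\eta/(4L\Gamma)$ of a grid point.

\smallskip
\emph{Concentration.} Fix $\ell$, and let $m<2m^*$ be the first power of two with $m\ge m^*$. If $m\ge n_\ell$ or the loop has already ended, there is nothing to prove. Otherwise condition on all earlier random choices, which determine $\vg^{(\ell)}$. By~\eqref{eq:inv},
\[
\|r(\vg^{(\ell)})\|\le\|r(\vz^{(\ell)})\|+\|I-P^{(\ell)}\|\,\|\vg^{(\ell)}-\vz^{(\ell)}\|\le\sigma+A\eta\quad\text{on }\cX .
\]
Fix $\rho$, $j$ and a grid point $\vx$. By Lemma~\ref{lem:cover}, $\Delta^\rho_j(\vx)$ is a sum of $m$ independent terms minus its expectation, and each term has absolute value at most $3\kappa(\sigma+A\eta)/m$. Hoeffding's inequality and the choice of $m^*$ give
\[
\Pr\Big[|\Delta^\rho_j(\vx)|>\frac\eta{4L}\Big]
\le2\exp\Big(-\frac{m}{288L^2\kappa^2(A+\sigma/\eta)^2}\Big)
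\le\frac1{2n^4}\Big(\frac{3L\Gamma}\eta\Big)^{-d}.
\]
There are at most $2n$ values of $\rho$ and at most $n$ values of $j$. With probability at least $1-1/n^2$, all deviations are therefore at most $\eta/(4L)$ on the grid, and so at most $\eta/(2L)$ on $\cX$. Then $|T^\rho_j-T^1_j|\le\eta/L$ on $\cX$ for all $\rho$ and $j$, and the loop ends. A union bound over the $L\le n$ layers completes the proof. \qed
\end{proof}

\end{document}
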